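# On the Undecidability of Local Uniqueness Conditions for Gradient Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the local uniqueness condition of Simsek, Ozdaglar and Acemoglu for Nonlinear and Mixed Complementarity Problems (NCP and MCP) can be weakened when the defining function is a gradient. We show that no algorithm decides whether their theorems remain true for gradients once four given symmetric integer matrices, with nonzero principal minors, are admitted as further reduced Jacobians at solutions. The sizes of the matrices are part of the input, and the NCP is taken under their boundary condition. It follows that polynomial counterexamples to the false weakenings obey no computable bound on dimension and degree. The proof combines a reduction from Hilbert's tenth problem with an exact description of the lists of nonsingular solutions that a gradient problem, of unrestricted dimension, can have.

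## 1 Introduction

For a continuous map $F$ from a neighborhood of $\mathbb R^n_+$ to $\mathbb R^n$, the *nonlinear complementarity problem (NCP)* asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$

For a bounded rectangle $M=[a,b]$ with $a<b$, the *mixed complementarity problem (MCP)* asks for $x\in M$ with

$$F(x)^T(y-x)\ge 0\qquad\text{for all } y\in M. \tag{2}$$

We speak of a *gradient problem* when $F=\nabla f$. The solutions are then the Karush-Kuhn-Tucker points of $f$.

Two lines of work derive global conclusions from the behavior of $F$ at the solutions. The first counts indices. Saigal-Simon [15] and Kolstad-Mathiesen [10] obtained uniqueness from the sign of one minor of the Jacobian, under strict complementarity. Simsek-Ozdaglar-Acemoglu [16] removed that requirement by asking for a partial P-matrix at each solution, and later gave an index formula for a class of degenerate variational inequalities [17]. For the underlying degree theory, see Gowda-Pang [6].

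The second line is Morse theory, which applies to gradient problems such as Example 2 of [16] (see Jongen-Jonker-Twilt [9] and Chang [3]). It assigns to a solution a space rather than a number, and it can prove uniqueness where the index count cannot. One may therefore hope for an effective description of the weakenings of the hypothesis of [16] that are valid for gradients.

We show that there is no such description. From any Diophantine equation we compute four matrices. Any three of them can be added to the hypothesis of [16] without losing uniqueness for gradient problems. All four can be added if and only if the equation has no integer solution. All the relevant minors are nonzero, so the solutions involved are isolated and are described by first-order data. To our knowledge, the decidability of such local uniqueness conditions has not been studied before. We make no claim about functions that are not gradients.

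The closest antecedents of the proof are topological. Cornea [4] realized cone attachments by degenerate critical points of smooth functions on manifolds. Our Theorem 1 adapts this idea to complementarity problems with prescribed reduced Jacobians. Čadek-Krčál-Matoušek-Vokřínek-Wagner [2] encoded quadratic equations by Whitehead products to prove that extendability of maps is undecidable (see also Anick [1]), and we borrow their encoding. In our problem, however, no map and no target space is prescribed, and the cones may be used in any order and any number of times. The main work is to force an integer solution in spite of this freedom. The four spaces we use are simply connected, so the classical undecidability results for fundamental groups play no role.

Section 2 states the results. Section 3 relates solutions to cone attachments. Section 4 proves the main theorems, and Section 5 gives two small examples.

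We write $A|_J$ for the principal submatrix of $A$ indexed by $J$, and an empty determinant equals $1$. The norm is Euclidean, and "homogeneous" means positively homogeneous of degree two. The symbols $\simeq$, $\vee$, $\Sigma$ and $\chi$ denote homotopy equivalence, wedge, suspension and Euler characteristic, and $\tilde\chi=\chi-1$. Homology and cohomology have integer coefficients unless stated otherwise. We fix a smooth $\eta:[0,\infty]\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty]$. Standard facts of algebraic and differential topology are taken from [7] and [8].

## 2 Local Uniqueness Conditions for the NCP and the MCP

### 2.1 Types of Solutions

We first recall the setting of [16]. For the NCP it includes the following assumption.

**Assumption WBC (Weak Boundary Condition):** For some compact $C\subset\mathbb R^n_+$, every $x\in\mathbb R^n_+-C$ admits $y\in C$ and an index $i$ with $(y_i-x_i)F_i(x)<0$.

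By Lemma 5 of [16], under WBC the NCP has the same solutions as the MCP on $[0,b]$ for large $b$, and these solutions satisfy $x<b$.

At a solution $x^*$, let $I$ be the set of coordinates that are not at a bound, and let $I^F=\{i\mid F_i(x^*)=0\}$. We call $x^*$ *nonsingular* if $F$ is $C^1$ near $x^*$ and

$$\det(\nabla F(x^*)|_J)\ne 0\qquad\text{whenever } I\subset J\subset I^F. \tag{3}$$

Theorems 2 and 4 of [16] state that the solution is unique if these determinants are positive at every solution.

**Definition 1** A *type* is a pair $\tau=(m,A)$, where $m\ge0$ is an integer and $A$ is a symmetric matrix, possibly empty, with nonzero principal minors. Let $x^*$ be a nonsingular solution of a gradient problem. Reverse the coordinates that are at an upper bound, and let $H$ be the Hessian of $f$ at $x^*$. The *type of $x^*$* consists of the number $m$ of negative eigenvalues of $H|_I$ and the Schur complement $A$ of $H|_I$ in $H|_{I^F}$. We call $A$ the *reduced Jacobian*.

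Schur's formula gives $\det H|_{I\cup J}=\det H|_I\det A|_J$ for $J\subset I^F-I$ (compare Robinson [14]). For gradient problems, the hypothesis of [16] therefore says that every solution has its type in

$$\mathcal S=\{(m,A)\mid m\text{ is even and }A\text{ is positive definite or empty}\}.$$

**Definition 2** A set $\mathcal T$ of types *guarantees uniqueness* if every gradient MCP, in any dimension, whose solutions are all nonsingular with types in $\mathcal T$ has exactly one solution.

For $\tau=(m,A)$ with $A$ of order $\ell$, define the *link* and the *index* of $\tau$ by

$$L(\tau)=\{(u,v)\in\mathbb R^m\times\mathbb R^\ell_+\mid \|u\|^2+\|v\|^2=1,\ v^TAv\le\|u\|^2\},\qquad \operatorname{ind}\tau=1-\chi(L(\tau)).$$

For $\tau\in\mathcal S$, shrinking $v$ shows that $L(\tau)\simeq S^{m-1}$, where $S^{-1}=\emptyset$. These types have index $1$.

**Definition 3** An *assembly* of spaces $L_1,\dots,L_N$ is a sequence $X_0=\emptyset,X_1,\dots,X_N$ in which each $X_j$ is homotopy equivalent to the mapping cone of some map $L_j\to X_{j-1}$. The cone on the empty set is a point. The assembly has *length* $N$, and it is *contractible* if $X_N$ is.

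In every assembly, $L_1$ is empty and $X_1$ is contractible.

**Theorem 1** For types $\tau_1,\dots,\tau_N$, the following are equivalent.

(i) In some dimension, a gradient MCP has exactly $N$ solutions, which are nonsingular and have these types.

(ii) The links $L(\tau_j)$, in some order, have a contractible assembly.

(iii) In some dimension, a $C^\infty$ gradient NCP satisfying WBC has exactly $N$ solutions, which are nonsingular and have these types.

Thus $\mathcal T$ guarantees uniqueness if and only if its links, with repetitions allowed, have no contractible assembly of length at least two. Definition 2 would also be unchanged if it were stated for the NCP under WBC. For one added type of index zero, the criterion can be checked by computing homology.

**Corollary 1** Let $\operatorname{ind}\tau=0$. Then $\mathcal S\cup\{\tau\}$ guarantees uniqueness if and only if $L(\tau)$ has nonzero reduced homology.

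### 2.2 Undecidability

The next theorem is our main result.

**Theorem 2** From a polynomial equation with integer coefficients one can compute four symmetric integer matrices $A_1,\dots,A_4$ with nonzero principal minors, such that the types $(0,A_i)$ have index zero and

$$\mathcal T=\mathcal S\cup\{(0,A_1),\dots,(0,A_4)\} \tag{4}$$

has the following properties.

(i) If the equation has no integer solution, then $\mathcal T$ guarantees uniqueness.

(ii) If it has one, then some $C^\infty$ gradient NCP satisfying WBC has exactly six solutions, all nonsingular with types in $\mathcal T$.

(iii) In either case, omitting any one of the four added types leaves a set that guarantees uniqueness.

**Corollary 2** Consider sets of the form (4), given by four symmetric integer matrices of arbitrary sizes with nonzero principal minors.

(i) The quadruples for which $\mathcal T$ guarantees uniqueness do not form a recursively enumerable set. In particular, this property is undecidable.

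(ii) There is no computable function $B$ of the quadruple such that, whenever $\mathcal T$ fails to guarantee uniqueness, it fails for an MCP with $f$ a polynomial and $n+\deg f\le B$.

By part (i), every sound proof system with mechanically checkable proofs misses some true extension of the theorems of [16] for gradient problems.

## 3 Links and Their Properties

### 3.1 From Solutions to Assemblies

Let $f$ be $C^1$ near a compact convex set $\Omega$. Call $x\in\Omega$ *stationary* if $\nabla f(x)^T(y-x)\ge0$ for all $y\in\Omega$, and put $\Omega^c=\{x\in\Omega\mid f(x)\le c\}$. We need a version of the standard deformation lemmas.

**Lemma 1** Let $\alpha<\beta$.

(i) Suppose that no stationary point has its value in $[\alpha,\beta)$. Then $\Omega^\beta$, with the stationary points of value $\beta$ deleted, deformation retracts onto $\Omega^\alpha$.

(ii) Suppose that none has its value in $(\alpha,\beta]$ and that $\Omega^\alpha$ is locally contractible. Then $\Omega^\beta$ deformation retracts onto $\Omega^\alpha$.

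**Proof.** On the nonstationary points, a partition of unity gives a smooth map $y(x)\in\Omega$ with $\nabla f(x)^T(y(x)-x)<0$. The forward flow of $y(x)-x$ stays in $\Omega$ and strictly decreases $f$. In (i), compactness shows that each trajectory reaches $\Omega^\alpha$, and the hitting time is continuous by transversality.

In (ii), $\Omega^\alpha$ is the image of a retraction $\rho$ of one of its neighborhoods [7, Theorem A.7]. For $\alpha'>\alpha$ close to $\alpha$, the segments $[x,\rho(x)]$ with $x\in\Omega^{\alpha'}$ are defined and lie in $\Omega^\beta$. Retract onto $\Omega^{\alpha'}$ by (i), and then follow these segments. **Q.E.D.**

The next lemma uses quadratic forms of graphs, in the manner of Motzkin-Straus [13].

**Lemma 2** From a nonempty finite simplicial complex $K$ one can compute a symmetric integer matrix $A$ with nonzero principal minors such that $L(0,A)\simeq K$.

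**Proof.** After a barycentric subdivision, if necessary, the simplices of $K$ are the cliques of its graph. Let $K$ have $\ell$ vertices. Put $G^{ij}=1$ if $i$ and $j$ are distinct and not adjacent, and $G^{ij}=0$ otherwise. Set

$$A=\ell^\ell G-\mathrm{Id}. \tag{5}$$

The nonzero eigenvalues of a principal submatrix of $G$ have modulus less than $\ell$, and their product is a nonzero integer. Each therefore has modulus greater than $\ell^{-\ell}$. In particular, the principal minors of $A$ are nonzero.

Consider $f(v)=v^TGv/\|v\|^2$ on the standard simplex $\Omega$. Then $\Omega^0=K$, and radial projection identifies $L(0,A)$ with $\{f\le\ell^{-\ell}\}$. A stationary point with support $J$ is an eigenvector of $G|_J$ with eigenvalue $f(v)$. Hence Lemma 1(ii) applies. **Q.E.D.**

Let $r_F(x)=x-\operatorname{proj}_M(x-F(x))$. Its zeros are the solutions of the MCP, and $\|r_F-r_{F'}\|\le\|F-F'\|$ pointwise.

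**Lemma 3** Near a nonsingular solution $x^*$, we have $\|r_F(x)\|\ge\mu\|x-x^*\|$ for some $\mu>0$.

**Proof.** Translate and reverse coordinates so that $x^*=0$ and only lower bounds bind. Put $H=\nabla F(0)$. Then $r_F(x)=r_0(x)+o(\|x\|)$, where

$$r_0(x)_i=\begin{cases}(Hx)_i,& i\in I,\\ \min\{x_i,(Hx)_i\},& i\in I^F-I,\\ x_i,& i\notin I^F.\end{cases}$$

A zero of $r_0$ is supported on some $J$ with $I\subset J\subset I^F$ and lies in the kernel of $H|_J$. By (3), it is $0$. Since $r_0(tx)=t\,r_0(x)$ for $t\ge0$, compactness of the unit sphere gives the estimate. **Q.E.D.**

**Proposition 1** If all solutions of a gradient MCP are nonsingular, then they are finite in number and their links, in some order, have a contractible assembly.

**Proof.** Finiteness follows from Lemma 3 and compactness.

We first simplify $f$ near each solution. In the coordinates of Lemma 3, write $x=(v,s)$, where $v$ collects the coordinates in $I^F$. Then

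$$f(v,s)=f(0)+g^Ts+\tfrac12v^TH|_{I^F}v+\rho(v,s),\qquad g>0. \tag{6}$$

Here $\rho=O(\|x\|^2)$ and $\nabla\rho=O(\|x\|)$. On $s=0$, we have $\rho=o(\|v\|^2)$ and $\nabla_v\rho=o(\|v\|)$.

Replace $f$ by $f-\eta(\|x\|/\delta)\rho$ with $\delta$ small. In the $\delta$-ball, the derivatives in $s$ remain positive, so every solution there has $s=0$. On $s=0$, the gradient in $v$ is $H|_{I^F}v+o(1)\|v\|$ as $\delta\to0$. The estimate for $r_0$ then forces $v=0$. The solution set is thus unchanged, and we may assume that $\rho=0$ near each solution. Adding small multiples of the cutoffs, we may also assume that the solutions have distinct values.

Let $x^*$ have value $c$, and let $U$ be the intersection of $M^c$ with a small open ball about $x^*$. Shrinking first $s$ and then $v$ contracts $U$. Shrinking only $s$, and completing the square in the coordinates in $I$, shows that $U-\{x^*\}$ is homotopy equivalent to the link of $x^*$.

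By Lemma 1(i), $M^c-\{x^*\}\simeq M^{c-\epsilon}$ for small $\epsilon>0$. The sets $U$ and $M^c-\{x^*\}$ form an open cover of $M^c$. Hence $M^c$ is homotopy equivalent to the mapping cone of a map from the link to $M^{c-\epsilon}$.

We next check that $M^c$ is locally contractible. This is clear at $x^*$ and where $f<c$. At any other point $x$, choose $y$ in the interior of $M$ with $\nabla f(x)^T(y-x)<0$. In the direction $y-x$, both $M$ and $\{f\le c\}$ are locally epigraphs of Lipschitz functions, and so is their intersection.

By Lemma 1(ii), the homotopy type of the sublevel set does not change until the next solution value. The last sublevel set is $M$, which is contractible. **Q.E.D.**

### 3.2 From Assemblies to Solutions

For the converse, we eliminate the sign-constrained variables by a Moreau envelope. This lets us work on manifolds without corners.

Let $\tau=(m,A)$ with $A$ of order $\ell$. Put $e=m+\ell$, take $d>e$, and choose $\lambda>0$ with $A+\lambda\,\mathrm{Id}$ positive definite. Write $y=(z,w)\in\mathbb R^e\times\mathbb R^{d-e}$ and $z=(z',z'')\in\mathbb R^m\times\mathbb R^\ell$. Define

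$$\kappa(c)=\min_{x\in\mathbb R^\ell_+}\{x^T(A+\lambda\,\mathrm{Id})x-2\lambda x^Tc\}, \tag{7}$$

$$\psi_0(z)=-\|z'\|^2+\lambda\|z''\|^2+\kappa(z''),\qquad \Psi_0(y)=\psi_0(z)+\|w\|^2.$$

The minimizer in (7) is unique and continuous in $c$. Thus $\kappa$ is $C^1$. It is also homogeneous, and it vanishes for $c\le0$.

**Lemma 4** The only critical point of $\Psi_0$ is $0$. There are homogeneous functions $\psi$ on $\mathbb R^e$ and $\Psi$ on $\mathbb R^d$, smooth and without critical points away from $0$, such that:

(i) $\Psi$ is as close as desired to $\Psi_0$ in the $C^1$ norm on the unit sphere.

(ii) $\Psi$ and $\psi(z)+\|w\|^2$ are nonpositive on the same set, and they agree there.

(iii) $\psi^{-1}(-1)\simeq L(\tau)$.

**Proof.** The function $\psi_0$ is the minimum over $x\ge0$ of

$$\Phi(z,x)=-\|z'\|^2+x^TAx+\lambda\|z''-x\|^2. \tag{8}$$

At a critical point we have $z'=0$ and $z''=x$, where $x\ge0$, $Ax\ge0$ and $x^TAx=0$. The nonzero principal minors force $x=0$.

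Consider the set $\{(z,x)\ne0\mid x\ge0,\ \Phi\le0\}$. Moving $z''$ linearly to $x$ and normalizing shows that it is homotopy equivalent to $L(\tau)$. Moving $x$ linearly to the minimizer shows that it is homotopy equivalent to $\{z\ne0\mid\psi_0(z)\le0\}$. Neither motion increases $\Phi$ or meets the origin.

By Euler's identity, $0$ is a regular value of $\psi_0$ on the unit sphere. A sufficiently close smooth $C^1$ approximation on the sphere therefore has a homeomorphic nonpositive set. Let $\psi$ be its homogeneous extension. Radial projection identifies $\psi^{-1}(-1)$ with the interior of that set, which proves (iii).

Finally, put

$$\Psi(z,w)=\Big(1-\eta\Big(\frac{\|z\|}{\epsilon\|w\|}\Big)\Big)\psi(z)+\|w\|^2.$$

This function is smooth away from $0$. It differs from $\psi(z)+\|w\|^2$ only where $\|z\|<\epsilon\|w\|$, and both are positive there when $\epsilon$ is small. The difference is $O(\epsilon)$ in the $C^1$ norm on the sphere. **Q.E.D.**

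**Proposition 2** Statement (ii) of Theorem 1 implies statement (iii).

**Proof.** Let $X_0,\dots,X_N$ be the assembly, with the types numbered accordingly. Let $\bar e$ be the largest of their numbers $e$, and put $d=2\bar e+6$. Use the same $\lambda$ for all types. For each type, choose $\Psi$ so close to $\Psi_0$ that

$$\Psi+\eta(\|y\|/\delta)^2(\Psi_0-\Psi) \tag{9}$$

has no nonzero critical point for $\delta=1$. By homogeneity, this then holds for every $\delta>0$.

*Step 1: The inductive statement.* We construct compact smooth $d$-manifolds $W_j\simeq X_j$ with trivial tangent bundles, starting from $W_0=\emptyset$. Each carries a $C^1$ function $\varphi$ that is constant and maximal on the boundary. It has exactly $j$ critical points, all interior, and is smooth elsewhere. In a chart centered at the $i$th critical point, it equals a constant plus the function $\Psi$ of $\tau_i$.

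These properties imply that

$$(W_j,\partial W_j)\text{ is }(d-\bar e-1)\text{-connected}. \tag{10}$$

Indeed, take the upward gradient flow for a metric that is Euclidean in these charts. A nonconstant trajectory converging to a critical point eventually lies in $\{\Psi<0\}$. There $\dot w=2w$, so it has $w=0$. The points that never reach the boundary therefore lie in countably many submanifolds of dimension at most $\bar e$. Discs of dimension less than $d-\bar e$ can be moved off these by transversality and then carried to the boundary by the flow.

*Step 2: Attaching one cone.* We adapt the construction of an elementary cobordism in [12, §3]. Let $W=W_{j-1}$, and let $\psi,\Psi$ belong to $\tau_j$. Choose $R$ so large that the restriction of $\Psi$ to any sphere about $0$ of radius at least $R/2$ has no critical value in $[-2,2]$. Put

$$B=\{\|y\|\le R,\ |\Psi|\le1\},\qquad B^-=B\cap\{\Psi=-1\}.$$

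The set $B$ is star-shaped. Radial projection shows that $B^-\subset\Psi^{-1}(-1)$ is a homotopy equivalence.

The map $(z,w)\mapsto(z/\sqrt{1+\|w\|^2},w)$ identifies $\Psi^{-1}(-1)$ with $\psi^{-1}(-1)\times\mathbb R^{d-e}$. Let $\Lambda$ be the intersection of $\psi^{-1}(-1)$ with a sufficiently large ball. It is a compact $(e-1)$-manifold homotopy equivalent to $L(\tau_j)$, and $\Lambda\times\mathbb R^{d-e}$ is a neighborhood of $B^-$ in $\Psi^{-1}(-1)$.

By (10) and Whitney's embedding theorem, the map $\Lambda\to W$ prescribed by the assembly is homotopic to an embedding in $\partial W$. Its normal bundle is stably trivial, since the tangent bundles of $\Lambda$ and $\partial W$ are. It has rank $d-e>\dim\Lambda$, so it is trivial. We obtain an embedding

$$\iota:\Lambda\times\mathbb R^{d-e}\to\partial W.$$

Put $V=\partial W-\operatorname{int}\iota(B^-)$. Ehresmann's theorem, applied to $(\Psi,\|y\|)$, gives a product structure near the side $B\cap\{\|y\|=R\}\cong\partial B^-\times[-1,1]$ in which $\Psi$ is the last coordinate. Use it to glue $V\times[-1,1]$ to $B$, and extend $\Psi$ by the last coordinate.

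The result is a cobordism with lower boundary $\partial W$ and one critical point. Stack it on $W$, adding a constant to its function, to obtain $W_j$ and $\varphi$. Then $W_j\simeq W\cup_\iota B\simeq X_j$, because $B$ is contractible. If the link is empty, this step adds a separate ball.

Over $W\cup_\iota B$, the tangent bundle is glued from two trivial bundles by a map whose homotopy class is that of a map $\Lambda\to GL(d)$. Rotating the fibers of $\iota$ by $\gamma:\Lambda\to O(d-e)$ multiplies this map by $\operatorname{diag}(\mathrm{Id}_e,\gamma)$. The inclusion $O(d-e)\to GL(d)$ is $(d-e-1)$-connected, so some $\gamma$ makes the gluing map null-homotopic. With this choice, the tangent bundle of $W_j$ is trivial.

*Step 3: Passing to $\mathbb R^d$.* The manifold $W_N$ is contractible, and its boundary is simply connected by (10). By Smale's theorem [12, §9], a compact contractible smooth manifold of dimension at least six with simply connected boundary is diffeomorphic to a ball. We thus regard $\varphi$ as a function on the unit ball of $\mathbb R^d$.

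Its radial derivative is positive on the boundary. It therefore extends to $\mathbb R^d$ without new critical points, so as to equal $\|y\|^2$ plus a constant for large $\|y\|$.

Let $y_1,\dots,y_N$ be the critical points. Since $\Psi$ is even in the last coordinate, their charts may be taken to preserve orientation. By the disc theorem [8, §8.3], after composing $\varphi$ with diffeomorphisms supported near the $y_j$, the charts are translations near their centers. In each chart, replace $\Psi$ by (9), with $\delta$ so small that the functions $\eta_j(y)=\eta(\|y-y_j\|/\delta)$ have disjoint supports within the charts. The critical points do not change.

*Step 4: Restoring the constrained variables.* Let $A_j,\kappa_j$ belong to $\tau_j$. Let $z''_j(y)$ be the $z''$ part of $y-y_j$, and put

$$c_j(y)=\eta_j(y)z''_j(y)-\sum_{i\ne j}\eta_i(y)\,(1,\dots,1)^T.$$

Then $\kappa_j(c_j)=\eta_j^2\kappa_j(z_j'')$. By (9), the function $u=\varphi-\sum_j\kappa_j(c_j)$ is $C^\infty$. For $y\in\mathbb R^d$ and blocks $x_j\ge0$, define $f$ by

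$$2f(y,x)=u(y)+\sum_j\big[x_j^T(A_j+\lambda\,\mathrm{Id})x_j-2\lambda x_j^Tc_j(y)\big].$$

This function is strictly convex in $x$, and $\min_{x\ge0}2f(y,x)=\varphi(y)$. Its Karush-Kuhn-Tucker points are therefore exactly the points $(y_j,0)$.

At $(y_j,0)$, the derivatives in the blocks $x_i$ with $i\ne j$ are positive. With these blocks set to zero, $2f$ is locally a constant plus $\Phi+\|w\|^2$. By (8), the solution is nonsingular and has type $\tau_j$.

It remains to bound $y$ below. The $c_j$ have compact support, so for large $b_0$ we have $\partial f/\partial y^i<0$ wherever a coordinate $y^i$ equals $-b_0$. Imposing $y^i\ge-b_0$ therefore leaves the solutions unchanged, and a translation turns the problem into an NCP. Moreover, $\nabla f(y,x)^T(y,x)>0$ when $\|(y,x)\|$ is large. This gives WBC, with the translate of the origin as the comparison point. **Q.E.D.**

## 4 Proofs of the Main Results

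### 4.1 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Proposition 1 shows that (i) implies (ii), and Proposition 2 shows that (ii) implies (iii). Lemma 5 of [16], recalled in Section 2.1, shows that (iii) implies (i). **Q.E.D.**

Attaching a cone on $L(\tau)$ adds $\operatorname{ind}\tau$ to the Euler characteristic. We record a consequence.

**Lemma 5** Suppose that a contractible assembly uses only links of types in $\mathcal S$ and links of index zero. Then every link after the first has index zero.

**Proof.** The indices sum to $1$, none is negative, and the first is $1$. **Q.E.D.**

**Proof of Corollary 1.** Put $L=L(\tau)$, which is nonempty. If $L$ is acyclic, then $\Sigma L$ is simply connected and acyclic, hence contractible. This gives a contractible assembly of length two.

Otherwise, choose a field over which $L$ has nonzero reduced homology, and let $p$ be the top degree of that homology. By Lemma 5, a contractible assembly of length at least two uses only $L$ after its first step. Then $X_2\simeq\Sigma L$ has homology in degree $p+1$. Since $L$ has none in that degree, this homology injects into every later stage, a contradiction. **Q.E.D.**

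### 4.2 Proof of Theorem 2

We first put the Diophantine problem in a suitable form. Given integer quadratic forms $Q_1,\dots,Q_s$ on $\mathbb Z^r$, call a vector or a subgroup *null* if all the forms vanish on it.

**Lemma 6** From an integer polynomial equation one can compute $\nu\ge2$ and forms $Q_1,\dots,Q_s$ on $\mathbb Z^r$, where $r=2\nu+1$ and $s\ge1$, with the following properties. Put $t=\nu+2$.

(i) If the equation is solvable, then $\mathbb Z^r$ is the direct sum of $t$ null subgroups, of ranks $1,\dots,1,\nu$.

(ii) If $\mathbb Z^r$ is a sum of $t$ null subgroups, then the equation is solvable.

**Proof.** Introducing variables for partial products gives an equivalent system of degree at most two. Replace each square $\xi^2$ by $\xi\xi'$, add the equation $\xi=\xi'$, and homogenize with a new variable $\xi_1$. We obtain quadratic forms in $\xi_1,\dots,\xi_\nu$ with no term $\xi_i^2$ for $i\ge2$. They have a common integer zero with $\xi_1=1$ exactly when the equation is solvable.

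Add variables $\xi_0,\zeta_1,\dots,\zeta_\nu$ and the forms

$$\xi_1(\xi_1-\xi_0),\qquad \xi_0\zeta_i-\xi_i^2\quad(1\le i\le\nu). \tag{11}$$

The subgroup $\Gamma_0=\{\xi_0=\dots=\xi_\nu=0\}$ is null and has rank $\nu$.

(i) Take $\xi_0=1$ and $\zeta_i=\xi_i^2$. For $(\xi_1,\dots,\xi_\nu)$ take, in turn, the zero vector, the unit vectors in positions $2,\dots,\nu$, and a common zero with $\xi_1=1$. These $\nu+1$ vectors are null and form a basis modulo $\Gamma_0$.

(ii) A null vector with $\xi_0=0$ lies in $\Gamma_0$. Hence a null subgroup not contained in $\Gamma_0$ contains a vector $\gamma$ with $\xi_0\ne0$. If it also contains $\gamma'\in\Gamma_0$, then (11) at $\gamma$ and at $\gamma+\gamma'$ gives $\gamma'=0$. So $\xi_0$ is injective on this subgroup, and the subgroup is cyclic.

Since $t<r$, one of the $t$ subgroups lies in $\Gamma_0$. Thus at most $\nu+1$ null vectors generate $\mathbb Z^r/\Gamma_0=\mathbb Z^{\nu+1}$, and their images form a basis. One of them has $\xi_1\ne0$, and therefore $\xi_1=\xi_0$. Its entries $\xi_0,\dots,\xi_\nu$ have no common factor, while $\xi_0$ divides every $\xi_i^2$. It follows that $\xi_1=\pm1$. This vector or its negative gives a solution. **Q.E.D.**

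We use the following facts about Whitehead products [19, Chapters X and XI]. They are natural and bilinear in degrees at least two, and symmetric on $\pi_k$ for even $k$. The product of classes from different factors of a product space vanishes. The product of the two inclusions into $S^p\vee S^q$ attaches the top cell of $S^p\times S^q$. For even $k$, the Whitehead square of the identity of $S^k$ has Hopf invariant $\pm2$.

**The dimensions.** Put $h=4^{t+2}$ and $k=2h$. For $1\le i\le t$, put

$$p_i=h-4^i,\qquad q_i=h+1+4^i,\qquad\text{so that } p_i+q_i=k+1.$$

Let $D$ be the set of all $p_i$ and $q_i$. Let $E$ be the set of sums of an element of $\{p_i,q_i\}$ and an element of $\{p_j,q_j\}$ with $i\ne j$. Then:

(D1) Distinct elements of $D$ differ by at least $9$, and all lie between $h/2$ and $5h/4$.

(D2) The elements of $E$ lie between $3h/2$ and $5h/2$, and differ from $k$ by at least $11$.

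(D3) No $2q_i$ belongs to $E$.

For (D3), reduction modulo $4$ leaves only the possibility $2\cdot4^i=4^j+4^l$ with $j\ne l$, which cannot occur.

**The spaces.** Write $Q_j(\gamma)=\sum_{i\le l}Q_j^{il}\gamma_i\gamma_l$. Take a wedge of $r$ spheres $S^k$, with inclusions $\iota_1,\dots,\iota_r$. For each $j$, attach a $2k$-cell along $\sum_{i\le l}Q_j^{il}[\iota_i,\iota_l]$. Call the resulting complex $T$. For $\gamma\in H^k(T)=\mathbb Z^r$, the facts above give

$$\gamma^2=\pm2\,(Q_1(\gamma),\dots,Q_s(\gamma))\in H^{2k}(T)=\mathbb Z^s. \tag{12}$$

For $i<t$, let $Y_i=S^{p_i}\vee S^{q_i}$. Let $Y_t$ be a wedge of $\nu$ copies of $S^{p_t}\vee S^{q_t}$. Put

$$Y=\bigcup_{i<j}Y_i\times Y_j\subset Y_1\times\dots\times Y_t.$$

Thus $Y$ is obtained from $\bigvee_iY_i$ by attaching cells with dimensions in $E$.

The $r$ pairs of spheres define Whitehead products $\omega_1,\dots,\omega_r\in\pi_k(Y)$. Let $Z$ be obtained from $Y$ by attaching a $(k+1)$-cell along each. Each new cell completes a copy of $S^{p_i}\times S^{q_i}$. Hence $Z$ satisfies the following condition on a space $X$:

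$$H^{k+1}(X)\text{ is generated by the products }H^{p_i}(X)\cdot H^{q_i}(X),\quad 1\le i\le t. \tag{13}$$

Let $P$ be a wedge with one sphere $S^{p-1}$ for each cell of $Y$ of dimension $p>0$. Define

$$K_1=P\vee\Pi_1,\qquad K_2=T\vee\Pi_2,\qquad K_3=Z\vee\Sigma P\vee\Pi_3,$$

where $\Pi_i$ is a wedge of spheres of dimension $4k$ or $4k+1$, chosen so that $\tilde\chi(K_i)=0$. Finally, define

$$K_4=\Big(\bigvee_{1}^{s}S^{2k+1}\Big)\vee\Sigma(\Pi_1\vee\Pi_1\vee\Pi_2\vee\Pi_3).$$

We have $\tilde\chi(P)=-\tilde\chi(Y)$, $\tilde\chi(T)=r+s$ and $\tilde\chi(Z)=\tilde\chi(Y)-r$. Therefore

$$\tilde\chi(K_4)=-s-2\tilde\chi(Y)+(r+s)+(2\tilde\chi(Y)-r)=0.$$

The spaces $Y$ and $Z$ are unions of products of spheres, and $T$ is given by explicit sums of Whitehead products. Finite simplicial complexes homotopy equivalent to the $K_i$ can therefore be computed, as in [2]. We let $A_i$ be the matrix that Lemma 2 assigns to $K_i$.

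**Lemma 7** If the equation is solvable, then $\emptyset,K_1,K_1,K_2,K_3,K_4$ have a contractible assembly.

**Proof.** Take a basis $\gamma^1,\dots,\gamma^r$ adapted to the decomposition in Lemma 6(i). Number it so that $\gamma^l$ lies in the $i$th summand when $\omega_l$ comes from $Y_i$. Map the $k$-skeleton of $T$ to $Y$ by $\iota_i\mapsto\sum_l\gamma^l_i\omega_l$. The $j$th attaching map of $T$ is sent to

$$\sum_lQ_j(\gamma^l)[\omega_l,\omega_l]+\sum_{l<l'}\big(Q_j(\gamma^l+\gamma^{l'})-Q_j(\gamma^l)-Q_j(\gamma^{l'})\big)[\omega_l,\omega_{l'}].$$

If the indices of a term belong to one summand, its coefficient vanishes. If they belong to different summands, its Whitehead product vanishes in the product of the two corresponding factors of $Y$. The map thus extends to $g:T\to Y$. Since the $\gamma^l$ form a basis, the mapping cone of $g$ consists of a subcomplex $Z'\simeq Z$ and $s$ cells of dimension $2k+1$.

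We now form the assembly, mapping each $\Pi_i$ in $K_1,K_2,K_3$ to the base point. Each such summand contributes a wedge summand $\Sigma\Pi_i$, which we suppress in steps 1 to 4.

1. The first stage is a point.
2. A cone on $K_1$ gives $\Sigma P$, which contains $\bigvee_iY_i$.
3. Attach a second cone on $K_1$. On the spheres of $P$ belonging to cells of $Y$ with dimensions in $E$, use the attaching maps of those cells. On the others, use the constant map. This gives $Y\vee\Sigma P$.
4. Attach a cone on $K_2$ by $g$.
5. Attach a cone on $K_3$ by a homotopy equivalence $Z\vee\Sigma P\to Z'\vee\Sigma P$. This collapses that subcomplex. With the suppressed summands, what remains is $K_4$.
6. Attach a cone on $K_4$ by the identity. The result is contractible. **Q.E.D.**

For the converse we need a restriction on cup products in a mapping cone. Its proof uses the classical expression of Hopf invariants by differential forms.

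**Lemma 8** Let $p,q\ge2$ and $p+q=k+1$. Let $X$ be a finite CW complex of dimension less than $k+q$, with no cells of dimension $k$, $k+1$ or $2q$. Let $C$ be the mapping cone of a map $g:T\to X$, so that the coboundary $\delta:H^k(T)\to H^{k+1}(C)$ is an isomorphism. Suppose that

$$\delta\gamma=uv,\qquad\delta\gamma'=u'v',\qquad u,u'\in H^p(C),\quad v,v'\in H^q(C).$$

Then $\gamma\gamma'=0$.

**Proof.** Since $H^{2k}(T)$ is free, we may work over $\mathbb Q$. Replace $X$ and $T$ by simplicial complexes of the same dimensions, and make $g$ simplicial. We use Sullivan's polynomial differential forms. They are graded commutative, compute the rational cohomology rings of complexes and of pairs, and vanish above the dimension of the complex [5, §10].

Represent the restrictions of $u,v,u',v'$ to $X$ by closed forms $\alpha,\beta,\alpha',\beta'$. There are forms $\theta,\theta',\sigma$ on $X$ with

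$$d\theta=\alpha\beta,\qquad d\theta'=\alpha'\beta',\qquad d\sigma=\beta\beta'.$$

The following products have degree at least $k+q$, and so they vanish:

$$\theta\theta'=\theta\beta'=\beta\theta'=\alpha\sigma=\alpha'\sigma=0. \tag{14}$$

Pull all these forms back to the simplicial mapping cylinder $\hat X$ of $g$, and identify the reduced cohomology of $C$ with $H^*(\hat X,T)$. The class $u$ is represented by a form $\alpha-d\mu$ that vanishes on $T$. Then $uv$ is represented by

$$(\alpha-d\mu)\beta=d(\theta-\mu\beta).$$

Hence $\gamma$ is represented by $\theta-\mu\beta$ on $T$. In the same way, $\gamma'$ is represented by $\theta'-\mu'\beta'$.

By (14), the product of these two forms is $\pm\mu\mu'\,d\sigma$. On $T$ we have $d\mu=\alpha$ and $d\mu'=\alpha'$. Using (14) again, the product equals $\pm d(\mu\mu'\sigma)$, which is exact. **Q.E.D.**

**Lemma 9** Let $X_0,\dots,X_N$ be a contractible assembly with $N\ge2$, in which every link after the first is one of $K_1,\dots,K_4$. Then the equation is solvable, and all four of these links occur.

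**Proof.** For $j\ge2$, let $L_j\to X_{j-1}$ be the attaching map. In positive degrees there is an exact sequence

$$H^d(X_j)\to H^d(X_{j-1})\to H^d(L_j)\to H^{d+1}(X_j). \tag{15}$$

*Step 1: Surjectivity.* Let $d\in D\cup\{k+1,2k+1\}$. By (D1) and (D2), none of the $K_i$ has a cell of dimension $d+1$. Hence each map $H^{d+1}(X_j)\to H^{d+1}(X_{j-1})$ is onto. Since $X_N$ is contractible, all these groups vanish. By (15),

$$H^d(X_{j-1})\to H^d(L_j)\text{ is onto for }d\in D\cup\{k+1,2k+1\}. \tag{16}$$

*Step 2: Every stage satisfies (13).* Each $K_i$ satisfies (13), because only $K_3$ has cohomology in degree $k+1$. So does $X_N$.

Assume that $X_j$ satisfies (13), and let $c\in H^{k+1}(X_{j-1})$. The pullback of $c$ to $L_j$ is a sum of products, whose factors lift to $X_{j-1}$ by (16). After subtracting the lifted products, we may assume that this pullback is zero. Then $c$ comes from $X_j$ by (15), and so it is a sum of products. Downward induction proves the claim.

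*Step 3: The first link other than $K_1$.* A space built from a point by cones on $K_1$ is homotopy equivalent to a complex whose cells of positive dimension have dimensions in $D\cup E$ or above $4k$. If at least one cone is used, it has nonzero homology in degree $p_1$. Hence some $L_j$ with $j\ge2$ differs from $K_1$. Take the first such $j$.

Then $X_{j-1}$ has no cohomology in degrees $k+1$ and $2k+1$. By (16), $L_j$ is neither $K_3$ nor $K_4$, so it is $K_2$.

Make its attaching map cellular. It sends $T$ into the subcomplex $X$ of $X_{j-1}$ formed by the base point and the cells with dimensions in $D\cup E$. Let $C$ be the mapping cone of $T\to X$. The remaining cells of $X_j$ have dimension above $4k$, so $C$ satisfies (13) by Step 2.

*Step 4: The null subgroups.* By (D1)-(D3), Lemma 8 applies to $C$ with each pair $(p_i,q_i)$. Let $\Gamma_i\subset H^k(T)=\mathbb Z^r$ be the preimage under $\delta$ of the subgroup generated by $H^{p_i}(C)\cdot H^{q_i}(C)$. By Lemma 8 and (12), each $\Gamma_i$ is null. By (13), their sum is $\mathbb Z^r$. Lemma 6(ii) shows that the equation is solvable.

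It remains to see that $K_1$, $K_3$ and $K_4$ occur. If $K_1$ did not occur, then $C$ would be $\Sigma T$, which violates (13). Also, $X_j$ has nonzero homology in degrees $k+1$ and $2k+1$. A later cone can kill homology in a given degree only if its link has homology in that degree. Thus $K_3$ and $K_4$ both occur. **Q.E.D.**

**Proof of Theorem 2.** The matrices $A_i$ were constructed above, and the types $(0,A_i)$ have index $-\tilde\chi(K_i)=0$. Part (ii) follows from Lemma 7 and Theorem 1.

Now suppose that a gradient MCP has at least two solutions, all nonsingular with types in $\mathcal T$. Proposition 1 and Lemma 5 give an assembly as in Lemma 9. The equation is therefore solvable, and all four added types occur among the solutions. This proves (i) and (iii). **Q.E.D.**

### 4.3 Proof of Corollary 2

By the Davis-Putnam-Robinson-Matiyasevich theorem [11], the integer polynomial equations without an integer solution do not form a recursively enumerable set. Part (i) follows from Theorems 1 and 2.

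For (ii), we first show that every failure has a polynomial witness. By Proposition 1 and Theorem 1, it has a $C^\infty$ witness $f$ on a rectangle $M$, with a finite solution set $S$. By Lemma 3 and compactness, $\|r_{\nabla f}(x)\|\ge\mu\operatorname{dist}(x,S)$ on $M$ for some $\mu>0$.

Polynomial approximation and Hermite interpolation give a polynomial $\tilde f$, arbitrarily close to $f$ in the $C^2$ norm on $M$, with the same gradient and Hessian at each point of $S$. For a close enough approximation,

$$\|\nabla\tilde f(x)-\nabla f(x)\|\le\tfrac{\mu}{2}\operatorname{dist}(x,S)\qquad\text{on } M.$$

Hence $\tilde f$ has the same solutions as $f$, with the same types.

For given dimension and degree, the existence of a rectangle and a polynomial witness is a first-order statement about real numbers. It is decidable by Tarski's theorem [18]. A computable bound $B$ would therefore decide whether $\mathcal T$ guarantees uniqueness, contradicting (i). **Q.E.D.**

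## 5 Examples

The following two types have the same negative index. One of them can be added to the hypothesis of [16] for gradient problems, and the other cannot.

### 5.1 A Type That Cannot Be Added

**Example 1** Let $K$ consist of two points. Formula (5) gives

$$A=\begin{pmatrix}-1&4\\4&-1\end{pmatrix},$$

and $(0,A)$ has index $-1$. Two points joined by a cone on $K$ form an interval, which is a contractible assembly of length three. By Theorem 1, some gradient NCP satisfying WBC has exactly three solutions, two with types in $\mathcal S$ and one of type $(0,A)$.

### 5.2 A Type That Can Be Added

**Example 2** Let $K$ consist of a cycle of length four and two isolated points. Let $A$ be the $6\times6$ matrix given by (5). Since $\chi(K)=2$, the type $(0,A)$ again has index $-1$. The index count therefore places no bound on the number of solutions with types in $\mathcal S\cup\{(0,A)\}$.

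Nevertheless, this set guarantees uniqueness. Suppose that a contractible assembly uses $K$, and let $j$ be the first step at which it does. Then $X_{j-1}$ is built from cells of even dimension, so $H_1(X_{j-1})=0$. The exact sequence

$$H_2(X_j)\to H_1(K)\to H_1(X_{j-1})$$

shows that $H_2(X_j)\ne0$. Neither $K$ nor an odd-dimensional sphere has homology in degree two, so this group injects into the homology of the last stage, a contradiction. Every contractible assembly therefore uses only types in $\mathcal S$, and by Lemma 5 it has length one.

Theorem 2 shows that no effective collection of such arguments covers all valid additions of four matrices. We leave open whether validity is decidable for a single added matrix of arbitrary index.
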